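# A Short Convergence Proof for Sampled Perturbations of a Reference Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Hu (2013) for the Monte Carlo approximation of a robust expected utility problem. The theorem states that the sampled optimal values and solutions converge almost surely when the perturbation region is strictly feasible, the decision set is compact, and the profit is concave in the decision. We observe that the admissible marginal utilities have a common integrable majorant. One explicit random variable therefore bounds the sampling error for all utility functions at once, and the scalar strong law of large numbers sends it to zero. No compactness in a function space, covering argument, or general uniform law of large numbers is used. If the reference utility takes values in $[0,1]$, the same bound gives an error of order $N^{-1/2}$ in the optimal value from $N$ samples, with high probability.

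**Key Words:** Expected Utility Maximization, Robust Optimization, Monte Carlo Sampling, Marginal Utility, Slater Condition

## 1 Introduction

A decision maker can seldom state a utility function exactly. Robust models respond by ranking decisions according to their worst expected utility over a set of plausible functions (see e.g. Armbruster and Delage (2015) and Hu and Mehrotra (2015)). Hu (2013) takes this set to be a region $\mathcal U$ of risk-averse perturbations of a reference utility $u_r$, and studies

$$\max_{x\in\mathcal X} f(x),\qquad f(x):=\inf_{u\in\mathcal U}F(x,u),\qquad F(x,u):=\sum_{k=1}^K p_k\,u(\xi_k(x)). \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is the decision set, and the profit of $x\in\mathcal X$ equals $\xi_k(x)\in\Theta:=[0,\theta]$ with probability $p_k>0$. We write an infimum because its attainment is never needed.

The region $\mathcal U$ is defined by integrals with respect to a probability measure $\mu$. For discrete $\mu$, Hu (2013) derives a second-order cone formulation of (1). A general $\mu$ is replaced by an empirical measure, and the final theorem of that paper, Theorem 4.6, shows that this replacement is consistent. That theorem is our subject. Its original proof follows nine preliminary statements. It also invokes the Arzelà–Ascoli theorem, a uniform law of large numbers (Shapiro (2003)), and a consistency theorem for sample average approximation (Shapiro et al. (2009)). We know of no other proof written for this model.

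Any proof must control the sampling error in the constraints and transfer that control to the optimization problem. For the transfer there is a well-known shortcut, due to Robinson (1975): move a nearly feasible point a little toward a strictly feasible one. Such convex combinations occur in Lemma 4.2 of Hu (2013) and in the analysis of Bernstein approximations by Hu and Stepanyan (2015). Related error bounds for piecewise linear utilities are given by Guo et al. (2024) and Wu et al. (2023). We use this shortcut and claim no novelty for it. It still leaves a supremum over an infinite-dimensional set of utilities to be controlled. General treatments of sampled constraints use metric entropy (Oliveira and Thompson (2017)), or compactness and epigraphical laws of large numbers (Geiersbach and Milz (2025)).

Our contribution is to remove that machinery. Concavity gives $u'(s)\le u(s)/s$, and the growth condition already present in the model makes the right side integrable, uniformly in $u$. After integration by parts, the utility function drops out of the error bound. Integration by parts against an empirical distribution function is itself classical. It underlies Koksma's inequality (Kuipers and Niederreiter (1974)) and the $L^1$ formula for the Kantorovich distance on the line (Bobkov and Ledoux (2019)); see also Radulović and Wegkamp (2017). The point here is that the slope bound makes it applicable to both constraints, although the utilities need not be Lipschitz and $u_r$ need only be measurable.

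Section 2 describes the perturbation region and proves the slope bound and Robinson's estimate. Section 3 bounds the sampling error, proves the convergence theorem, and adds a rate. Section 4 checks the assumptions for the portfolio problem of Hu (2013). No result of that paper is used in our proofs.

## 2 Perturbation region

Fix $\rho\in(0,1)$. Let $\mathfrak U$ be the convex set of nondecreasing concave functions on $\Theta$ with

$$u(0)=0,\qquad u(\theta)=1,\qquad u(t)\le \frac{t^{1-\rho}}{1-\rho}\quad\text{for } t\in\Theta. \tag{2}$$

These functions take values in $[0,1]$. Let $\mu$ be a probability measure on $\Theta$, and let $u_r:\Theta\to\mathbb R$ be measurable. For a probability measure $\nu$, put

$$g_1(u,\nu):=\Big(\int (u-u_r)^2\,d\nu\Big)^{1/2},\qquad g_2(u,\nu):=\Big|\int (u-u_r)\,d\nu\Big|.$$

For $\epsilon=(\epsilon_1,\epsilon_2)$, the perturbation region is

$$\mathcal U=\mathcal U(\epsilon):=\{u\in\mathfrak U:\ g_1(u,\mu)\le\epsilon_1,\ g_2(u,\mu)\le\epsilon_2\}.$$

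We assume the following from now on.

**(A1).** For some $\gamma>0$, the set $\mathcal U(\epsilon_1-\gamma,\epsilon_2-\gamma)$ contains a function $\bar u$.

In particular, $\epsilon_1,\epsilon_2>0$ and $u_r\in\mathcal L^2(\mu)$. We combine the two constraints into one function, convex in $u$, and record the slack of $\bar u$:

$$G(u,\nu):=\max\{g_1(u,\nu)^2-\epsilon_1^2,\ g_2(u,\nu)-\epsilon_2\},\qquad \eta:=-G(\bar u,\mu)>0.$$

Thus $\mathcal U=\{u\in\mathfrak U:G(u,\mu)\le0\}$. The first proposition is the slope bound.

**Proposition 2.1** *Every $u\in\mathfrak U$ is absolutely continuous on $\Theta$, and for almost every $s$,*

$$0\le u'(s)\le m(s):=\frac{s^{-\rho}}{1-\rho}.$$

*Moreover, $M:=\int_0^\theta m(s)\,ds=\theta^{1-\rho}/(1-\rho)^2$ is finite.*

*Proof:* A concave function is locally Lipschitz on $(0,\theta)$. The function $u$ is continuous at $0$ by (2), and at $\theta$ because $t/\theta\le u(t)\le1$. Since $u'\ge0$, monotone convergence gives $u(t)=\int_0^t u'(s)\,ds$ on all of $\Theta$. The tangent at $s$ lies above the graph, so $0=u(0)\le u(s)-su'(s)$. By (2), $u'(s)\le u(s)/s\le m(s)$. $\square$

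The second proposition is the argument of Robinson (1975), in the form we need.

**Proposition 2.2** *Let $\nu$ be a probability measure and $0\le\delta\le\eta$. Suppose that $|G(u,\nu)-G(u,\mu)|\le\delta$ for all $u\in\mathfrak U$. Then $\mathcal V:=\{u\in\mathfrak U:G(u,\nu)\le0\}$ is nonempty, and every member of either of the sets $\mathcal U,\mathcal V$ is within uniform distance $\delta/\eta$ of a member of the other.*

*Proof:* Put $\lambda:=\delta/\eta$. For $u\in\mathfrak U$, let $v:=(1-\lambda)u+\lambda\bar u\in\mathfrak U$. Then $\|u-v\|_\infty\le\lambda$, and convexity gives

$$G(v,\mu)\le(1-\lambda)G(u,\mu)-\delta.$$

If $u\in\mathcal U$, then $G(v,\mu)\le-\delta$, so $v\in\mathcal V$. In particular, $\mathcal V$ is nonempty. If $u\in\mathcal V$, then $G(u,\mu)\le\delta$, so $G(v,\mu)\le0$ and $v\in\mathcal U$. $\square$

## 3 Model with a sampled measure $\mu_N$

Draw $\zeta_1,\zeta_2,\dots$ independently from $\mu$, and let $\mu_N$ be the empirical measure of the first $N$ points. The sampled problem is

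$$\max_{x\in\mathcal X}f_N(x),\qquad f_N(x):=\inf_{u\in\mathcal U_N}F(x,u),\qquad \mathcal U_N:=\{u\in\mathfrak U:G(u,\mu_N)\le0\}. \tag{3}$$

The other two assumptions of Hu (2013) are as follows.

**(A2).** The decision set $\mathcal X$ is compact and not empty.

**(A3).** Each $\xi_k$ is concave on an open neighborhood of $\mathcal X$.

We first bound the sampling error. With $\nu_N:=\mu_N-\mu$, define

$$A_N(s):=\int_{(s,\theta]}d\nu_N,\qquad B_N(s):=\int_{(s,\theta]}u_r\,d\nu_N,$$

$$\delta_N:=\Big|\int u_r\,d\nu_N\Big|+\Big|\int u_r^2\,d\nu_N\Big|+2\int_0^\theta m(s)\big(|A_N(s)|+|B_N(s)|\big)\,ds. \tag{4}$$

The random variable $\delta_N$ does not involve $u$.

**Lemma 3.1** *Under Assumption (A1), $|G(u,\mu_N)-G(u,\mu)|\le\delta_N$ for all $u\in\mathfrak U$, and $\delta_N\to0$ almost surely.*

*Proof:* By Proposition 2.1, $u(t)=\int_0^tu'(s)\,ds$ and $u(t)^2=2\int_0^tu(s)u'(s)\,ds$. Expanding the square and applying Fubini's theorem, we obtain

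$$\begin{aligned}
\int(u-u_r)\,d\nu_N&=-\int u_r\,d\nu_N+\int_0^\theta u'(s)A_N(s)\,ds,\\
\int(u-u_r)^2\,d\nu_N&=\int u_r^2\,d\nu_N+2\int_0^\theta u'(s)\big(u(s)A_N(s)-B_N(s)\big)\,ds.
\end{aligned}$$

Since $0\le u\le1$ and $0\le u'\le m$, both quantities are at most $\delta_N$ in absolute value. Hence $g_2$, $g_1^2$, and therefore $G$ change by at most $\delta_N$ when $\mu$ is replaced by $\mu_N$.

By the strong law of large numbers, the first two terms of (4) tend to zero almost surely, and so do $A_N(s)$ and $B_N(s)$ for each fixed $s$. These last two are jointly measurable in $s$ and the sample. By Fubini's theorem, on almost every sample path they tend to zero for almost every $s$. Furthermore,

$$|A_N(s)|+|B_N(s)|\le1+\int|u_r|\,d\mu+\int|u_r|\,d\mu_N,$$

and the right side is almost surely bounded in $N$, again by the strong law. As $m$ is integrable, the last term of (4) tends to zero by dominated convergence. $\square$

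We can now prove Theorem 4.6 of Hu (2013). For subsets of $\mathbb R^n$, write $\mathbb D(S,T):=\sup_{x\in S}\operatorname{dist}(x,T)$.

**Theorem 3.2** *Suppose that Assumptions (A1)–(A3) hold. Denote the optimal value and solution set of problem (1) by $y^*$ and $\mathcal Z$, and those of problem (3) by $y_N$ and $\mathcal Z_N$. Then $\mathcal Z$ is nonempty. Almost surely, $\mathcal U_N$ and $\mathcal Z_N$ are nonempty for all large $N$, and*

$$y_N\to y^*,\qquad \mathbb D(\mathcal Z_N,\mathcal Z)\to0.$$

*Proof:* By (A3), each $\xi_k$ is continuous on $\mathcal X$, and hence so is each $F(\cdot,u)$. An infimum of continuous functions is upper semicontinuous. Therefore $f$ attains its maximum on every nonempty compact subset of $\mathcal X$, and so does $f_N$ when $\mathcal U_N$ is nonempty.

Suppose that $\delta_N\le\eta$. By Lemma 3.1, Proposition 2.2 applies with $\nu=\mu_N$, so $\mathcal U_N$ and $\mathcal Z_N$ are nonempty. Since $|F(x,u)-F(x,v)|\le\|u-v\|_\infty$, that proposition also gives $|f_N-f|\le\delta_N/\eta$ on $\mathcal X$. Consequently,

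$$|y_N-y^*|\le\frac{\delta_N}{\eta},\qquad f(x)\ge y^*-\frac{2\delta_N}{\eta}\quad\text{for all }x\in\mathcal Z_N. \tag{5}$$

Fix a sample path on which $\delta_N\to0$. Then (5) holds for all large $N$, and $y_N\to y^*$. For $\tau>0$, the set $\mathcal X_\tau:=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal Z)\ge\tau\}$ is compact and disjoint from $\mathcal Z$. Either it is empty, or the maximum of $f$ on it is strictly less than $y^*$. By (5), $\mathcal Z_N$ misses $\mathcal X_\tau$ for all large $N$, and then $\mathbb D(\mathcal Z_N,\mathcal Z)\le\tau$. $\square$

Because $\delta_N$ is explicit, a rate follows at once.

**Corollary 3.3** *Suppose that Assumptions (A1)–(A3) hold and that $0\le u_r\le1$. Let $\alpha\in(0,1)$, and let $N$ be so large that*

$$r_N:=\frac{(1+2M)\big(1+\sqrt{2\log(1/\alpha)}\big)}{\sqrt N}\le\eta.$$

*Then, with probability at least $1-\alpha$, we have $|y_N-y^*|\le r_N/\eta$ and $f(x)\ge y^*-2r_N/\eta$ for all $x\in\mathcal Z_N$.*

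*Proof:* Each quantity inside an absolute value in (4) is a centered average of $N$ independent variables with values in $[0,1]$. Its variance is at most $1/(4N)$, and it changes by at most $1/N$ when one sample point changes. The weights in (4) total $2+4M$. Hence $\mathbb E\delta_N\le(1+2M)/\sqrt N$, and changing one sample point changes $\delta_N$ by at most $c:=(2+4M)/N$.

The inequality of McDiarmid (1989) states that a function of $N$ independent variables with this property exceeds its mean by more than $t>0$ with probability at most $\exp(-2t^2/(Nc^2))$. Taking $t=(1+2M)\sqrt{2\log(1/\alpha)/N}$ gives $\Pr\{\delta_N>r_N\}\le\alpha$. Now apply (5). $\square$

**Remark 3.4**

1. Assumption (A3) is used only to make the $\xi_k$ continuous on $\mathcal X$. The set $\mathcal X$ need not be convex, $\mu$ may have atoms, and $u_r$ need not be continuous or monotone.
2. The proof also shows that, once $\delta_N\le\eta$, both $\sup_{\mathcal X}|f_N-f|$ and the Hausdorff distance between $\mathcal U_N$ and $\mathcal U$ in the uniform norm are at most $\delta_N/\eta$. These are quantitative forms of Lemma 4.5 and Theorem 4.3 of Hu (2013).
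3. The deduction of convergence of solutions from (5) is the usual one (compare Theorem 5.3 in Shapiro et al. (2009)).

## 4 Case Study: Portfolio Optimization Problem

In the portfolio problem of Hu (2013), $\mathcal X$ is a simplex and the $\xi_k$ are affine, so (A2) and (A3) hold. The reference utility on $\Theta=[0,2]$ is $u_r(t)=(1-e^{-1.5t})/(1-e^{-3})$. For $\rho\ge1/2$, we have

$$u_r(t)\le\min\{1,2t\}\le\frac{t^{1-\rho}}{1-\rho},$$

and so $u_r\in\mathfrak U$. For any $\epsilon_1,\epsilon_2>0$, Assumption (A1) then holds with $\bar u=u_r$ and $\eta=\min\{\epsilon_1^2,\epsilon_2\}$, and Theorem 3.2 applies.

The constants in Corollary 3.3 are large when $\eta$ is small or $\rho$ is close to $1$. With the value $\epsilon_2=10^{-8}$ used in that study, the corollary gives the order of convergence but no useful numerical bound at the reported sample sizes.
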